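# Role Switching Cascades in Hungarian Assignment for Decision Making Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent policy can be kept compact by letting the Hungarian algorithm match $n$ agents to $n$ roles at every state. This matching is a discontinuous function of the states and of the policy parameters. We ask how often it changes, and how many agents each change affects. For Gaussian process affinities we give an exact formula for the rate of switches of each size. We evaluate it with sharp constants when the agents are nearly equidistant, as they are in high-dimensional state spaces. Switches then occur at a rate of order $n^{3/4}\sqrt{\log n}$, and the average switch reassigns about $0.74\sqrt n$ agents at once. As a corollary, a random planar shadow of the Birkhoff polytope has $(2\sqrt{2\pi}\,\Gamma(3/4)+o(1))\,n^{3/4}\sqrt{\log n}$ vertices in expectation. The previously published bounds were $4$ and $O(n^{3/2})$.

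## 1 Introduction

Roles let a team of agents specialize while sharing a small policy. In the higher-order model of Rajpal et al. (2023), role $i$ has an affinity function $\Lambda_i$. At each joint state $(s^1,\dots,s^n)$ their Algorithm 1 returns the permutation

$$\alpha=\arg\max_{\alpha}\sum_{i=1}^n\Lambda_i(s^{\alpha(i)}).$$

The rest of the policy is generated from $\alpha$, and the parameters are tuned by Bayesian optimization.

Since $\alpha$ is recomputed at every state, roles change as the agents move. In drone delivery, a drone may be taken off a long-distance job because a teammate has shifted slightly. Roles also change as the optimizer moves the parameters. These jumps are why Rajpal et al. replace the Hungarian step by a Sinkhorn relaxation before measuring their surrogate Hessian. The jumps themselves have not been quantified.

One might expect a change of roles to be a swap of two agents. We show that in high-dimensional state spaces it is typically a cascade through order $\sqrt n$ agents. Our contributions are as follows.

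- We give an exact formula for the rate of switches that reassign $\ell$ agents, for any nondegenerate Gaussian affinity model (Theorem 1).
- For nearly equidistant agents, we find the asymptotic switching rate, the rate felt by one agent, and the limit law of the cascade size (Theorem 2). This covers both agent motion and parameter drift.
- We determine the expected size of a random shadow of the Birkhoff polytope, including the constant (Corollary 1).

## 2 Background

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $b=\sqrt{2\log n}$. The symbols $c,C$ denote positive constants that may change from line to line.

**Rice formula.** We use the following facts (Azaïs and Wschebor, 2009, Chapter 6). Let $(\Delta(t),U(t))$ be a Gaussian process, where $\Delta$ is real with $C^1$ paths and positive variance, and $U$ is continuous. For an open set $O$, the expected number of times in an interval with $\Delta(t)=0$ and $U(t)\in O$ is the integral of

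$$p_{\Delta(t)}(0)\;\mathbb E\big[\,|\dot\Delta(t)|\,1\{U(t)\in O\}\,\big|\,\Delta(t)=0\big].$$

Almost surely $\Delta$ and $\dot\Delta$ have no common zero. A $C^1$ Gaussian process $\mathbb R\to\mathbb R^2$ with nonsingular covariance at each time almost surely has no zero.

**Slepian's inequality.** Let $Y,Y'$ be centered Gaussian vectors with unit variances. If each correlation of $Y$ is at most the corresponding correlation of $Y'$, then $\mathbb P(Y\le t)\le\mathbb P(Y'\le t)$ for every vector $t$ (Slepian, 1962).

**Spanning trees.** Let $L$ be the Laplacian of a graph with edge weights $W_{jk}$. Write $L_{J^c}$ for $L$ with the rows and columns in $J$ deleted, and give the empty matrix determinant $1$. The matrix-tree theorem says that $\tau:=\sum_{\mathcal T}\prod_{e\in\mathcal T}W_e$, summed over spanning trees, equals $\det L_{\{j\}^c}$ for every $j$.

## 3 Related work

**Role assignment.** Hungarian role assignment is used by Le et al. (2017) for imitation learning and by Rajpal et al. (2023) for policy search. Neither paper analyzes its switching behavior.

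**Shadows of the Birkhoff polytope.** The Birkhoff polytope is the convex hull of the permutation matrices. Its planar projections, or shadows, record how the optimal assignment varies along a circle of objectives. Worst-case shadows are superpolynomial (Hrubeš and Yehudayoff, 2021). The closest work to ours is Black and Criado (2024, Corollary 2.4), who bound the expected size of a random shadow between $4$ and $O(n^{3/2})$. They use the perimeter method of Kelner and Spielman (2006). Inserting the true mean width (Mordant and Segers, 2021) into that method still leaves a gap from $\sqrt{n\log n}$ to $n\sqrt{\log n}$; see Section 5.

**Prices and trees in random assignment.** Xu (2026) proves that the expected cost of matching random points to fixed targets equals a semi-discrete transport cost with Dirichlet masses. Spanning trees attached to the assignment problem are studied by Caracciolo, Sicuro and Sportiello (2026), and a change of variables to dual potentials and trees appears in Mordant (2026). The bijection between prices and choice probabilities is classical (Hofbauer and Sandholm, 2002). Proposition 1 belongs to this line of work and we claim no novelty for it. We prove it in the form we need.

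**Long excitations.** Houdayer and Martin (1998) observed long low-energy excitations of random matchings numerically. Caracciolo et al. (2021) found numerically that planar bipartite excitations resemble loop-erased walks. The scale $\sqrt n$ for paths in mean-field spanning trees, and its link to the birthday problem, are known (Camarri and Pitman, 2000; Peres and Revelle, 2004). Our work is to show that the random, unbounded edge weights produced by the assignment problem fall in this regime, with estimates uniform in the path length.

## 4 Design

### 4.1 Role switches

Let $X^i_j(t)$ be the affinity of agent $j$ for role $i$ at time $t$. We call $X^i(t)\in\mathbb R^n$ the *row* of role $i$, and write $X$ for a generic row.

**Assumption 1.** The rows are i.i.d. centered Gaussian processes with $C^1$ paths. At each time, $(X_j-X_n)_{j<n}$ has nonsingular covariance.

This models affinity functions drawn independently from a Gaussian process with kernel $\kappa$, such as the wide limit of randomly initialized networks.

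A *switch* is a time at which the optimal permutation changes. Its *size* is the number of agents that change role. Let $r_\ell$ be the rate of switches of size $\ell$, that is, the time density of their expected number.

### 4.2 Prices and the tie tree

Fix a time, and identify vectors that differ by a constant. For a price vector $v$ and agents $j\ne k$, define

$$q_j(v)=\mathbb P\big(X_j-v_j\ge X_m-v_m\ \ \forall m\big),$$

$$W_{jk}(v)=p_{X_j-X_k}(v_j-v_k)\;\mathbb P\big(X_j-v_j\ge X_m-v_m\ \ \forall m\ \big|\ X_j-X_k=v_j-v_k\big).$$

A row is *tied at* $jk$ if the maximum of $X_m-v_m$ is attained exactly at $j$ and $k$. Thus $W_{jk}$ is the density of such a tie. Let $L$ and $\tau$ refer to the complete graph on the agents with weights $W_{jk}(v)$.

**Proposition 1.** *Almost surely there is a unique $v$ at which rows $1,\dots,n-1$ are all tied and their pairs form a spanning tree $\mathcal T$. Moreover:*

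*(a) $v\mapsto q(v)$ is a bijection onto the open probability simplex, and $q(v)$ is uniformly distributed.*

*(b) Given $v$, the tree has law $\prod_{e\in\mathcal T}W_e/\tau$. Given also the pair of each row, the rows are independent, each distributed as $X$ conditioned to be tied at its pair.*

*(c) For every value of row $n$, the optimal assignments are those that give role $n$ to a maximizer $j$ of $X^n_j-v_j$, and every other role to the endpoint of its edge farther from $j$.*

So when role $n$ passes from agent $j$ to agent $k$, every agent on the tree path between them changes role.

### 4.3 Switching rates

Let $J=(j_1,\dots,j_\ell)$ be an ordered tuple of distinct agents, with $j_{\ell+1}=j_1$. Its *crossing speed* is $\nu_J(v)=\mathbb E|V_1+\dots+V_\ell|$. Here the $V_a$ are independent, and $V_a$ is distributed as $\dot X_{j_a}-\dot X_{j_{a+1}}$ for a row conditioned to be tied at $j_aj_{a+1}$.

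**Theorem 1.** *Under Assumption 1, for $2\le\ell\le n$,*

$$r_\ell=\frac n{2\ell}\;\mathbb E\sum_{J}\nu_J\,\frac{\det L_{J^c}}{\tau}\prod_{a=1}^{\ell}W_{j_aj_{a+1}},$$

*where the expectation is over prices $v$ with $q(v)$ uniform on the simplex.*

To evaluate this formula we restrict the geometry.

**Assumption 2.** For some $\gamma=\gamma_n>0$, uniformly over $j\ne k$,
$$\operatorname{Var}(X_j-X_k)=\gamma\,\big(1+o(1/\log n)\big).$$

The rate $1/\log n$ is familiar from Berman's (1964) condition for Gaussian maxima. Appendix A verifies the assumption for the RBF kernel with random states of dimension $d\gg\log^3n$. We treat two sources of change.

- **(P) Parameter drift.** The states are fixed, the kernel is arbitrary, and the affinity of role $i$ is $\Lambda_i\cos t+\Lambda_i'\sin t$, with $\Lambda_i'$ an independent copy of $\Lambda_i$. If affinities are linear in Gaussian parameters, this is a random closed curve in parameter space. Put $\lambda=1$.
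- **(M) Agent motion.** The kernel is $\kappa(s,s')=e^{-\|s-s'\|^2/2}$ on $\mathbb R^d$, with $d/\log n\to\infty$. Agent $j$ is at $s^j+tw^j$, where the velocities $w^j\sim N(0,I_d/d)$ are independent. Here $r_\ell$ is the rate at $t=0$, averaged over the velocities. Put $\lambda=\sqrt{2/\gamma}$.

**Theorem 2.** *Under Assumptions 1 and 2, in setting (P) or (M), for every fixed $K$,*

$$r_\ell=2\lambda b\sqrt{\ell/\pi}\;\big(e^{-\ell^2/n}+o(1)\big)\qquad\text{uniformly for }2\le\ell\le K\sqrt n .$$

*The total switching rate, and the rate at which an average agent changes role, satisfy*

$$\sum_\ell r_\ell\sim\frac{\Gamma(3/4)}{\sqrt\pi}\,\lambda b\,n^{3/4},\qquad \frac1n\sum_\ell\ell\,r_\ell\sim\frac{\Gamma(5/4)}{\sqrt\pi}\,\lambda b\,n^{1/4}.$$

*If $\ell$ is drawn with probability proportional to $r_\ell$, then $\ell^2/n$ converges in law to the Gamma distribution with shape $3/4$ and scale $1$.*

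The mean cascade size is therefore asymptotic to $\frac{\Gamma(5/4)}{\Gamma(3/4)}\sqrt n\approx0.74\sqrt n$. Two-agent swaps make up only a fraction $\Theta(n^{-3/4})$ of all switches.

**Corollary 1.** *The projection of the $n\times n$ Birkhoff polytope onto a uniformly random plane has an expected number of vertices equal to*

$$\big(2\sqrt{2\pi}\,\Gamma(3/4)+o(1)\big)\,n^{3/4}\sqrt{\log n}.$$

The proofs are in Appendices B–D.

## 5 Validation

We report no experiments. We compare the formulas with quantities that can be computed independently.

**Two agents.** In (P) with $n=2$, the difference between the two assignments is a sinusoid, so the rate is $1/\pi$. Theorem 1 gives $r_2=\nu_J\,\mathbb EW_{12}$. Here $\nu_J=2\sqrt{\gamma/\pi}$ and $\mathbb EW_{12}=(4\pi\gamma)^{-1/2}$, whose product is $1/\pi$.

**The optimal total affinity.** Take (P) with independent standard entries, and let $\mathrm{OPT}$ be the optimal total. By Cauchy's formula, the shadow has mean perimeter $2\pi\,\mathbb E\,\mathrm{OPT}$. By the Rice formula, an edge coming from a switch of size $\ell$ has mean length $\sqrt{\pi\ell}$. Hence

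$$\mathbb E\,\mathrm{OPT}=\sum_\ell\sqrt{\pi\ell}\;r_\ell .$$

Our estimates make the right side asymptotic to $2b\sum_\ell\ell e^{-\ell^2/n}\sim n\sqrt{2\log n}$. This agrees with Mordant and Segers (2021). Using only $2\le\ell\le n$ in the same identity gives the gap mentioned in Section 3.

**Comparison with unconstrained roles.** Suppose that in (P) each agent simply takes its favorite role. Its switches correspond to the vertices of the convex hull of $n$ planar Gaussian points. Their expected number is asymptotic to $2\sqrt{2\pi\log n}$ (Rényi and Sulanke, 1963), which is a rate of $b/\sqrt\pi$. By Theorem 2, requiring a one-to-one assignment multiplies an agent's rate of role changes by $(1+o(1))\Gamma(5/4)\,n^{1/4}$.

## 6 Conclusion

For nearly equidistant agents, Hungarian role assignment changes through cascades of order $\sqrt n$ agents, at a rate of order $n^{3/4}\sqrt{\log n}$. The assignment is locally constant between switches. Its dependence on the parameters therefore lies in events that typically involve order $\sqrt n$ role networks at once.

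These results concern expected counts, large teams, and affinities drawn from a prior. They do not cover trained affinities. Theorem 1 also holds for low-dimensional states, but we have not evaluated it there.

## A On the Assumptions for the RBF Kernel

The RBF kernel is strictly positive definite and has smooth sample paths. So Assumption 1 holds while the states are distinct.

Let the states be i.i.d. $N(0,I_d/d)$, with $d/\log^3n\to\infty$. By the chi-square tail bound and a union bound, with probability $1-o(1)$ all pairs satisfy

$$\|s^j-s^k\|^2=2+O\big(\sqrt{\log n/d}\big)=2+o(1/\log n).$$

Since $\operatorname{Var}(X_j-X_k)=2-2\kappa(s^j,s^k)$, every such configuration satisfies Assumption 2 with $\gamma=2(1-e^{-1})$.

## B Proof of Proposition 1

**Optimality and uniqueness.** Suppose that $v$ and $\mathcal T$ exist, and put $u_i=\max_m(X^i_m-v_m)$. Any assignment has total at most $\sum_iu_i+\sum_mv_m$, with equality exactly when each role receives one of its maximizers. There is exactly one way to give the edges of a tree distinct endpoints that avoid a vertex $j$: orient them away from $j$. This proves (c).

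The same argument shows that the best total for assigning roles $1,\dots,n-1$ to the agents other than $j$ is $\sum_{i<n}u_i+\sum_mv_m-v_j$. So the rows determine $v$ up to a constant, and hence determine the tied pairs.

**The map $q$.** Take $v_n=0$ and let $F(v)=\mathbb E\max_j(X_j-v_j)$. Then $\partial_jF=-q_j$. Also $\partial_kq_j=W_{jk}>0$ for $k\ne j$, and $\partial_jq_j=-\sum_{k\ne j}W_{jk}$. So $\nabla^2F=L_{\{n\}^c}$ is positive definite with determinant $\tau$, and $q$ is an injective local diffeomorphism.

For $q^0$ in the open simplex, Jensen's inequality gives

$$F(v)+\langle q^0,v\rangle\ge\min_jq^0_j\cdot(\max v-\min v).$$

The left side therefore attains its minimum, at which $q(v)=q^0$. So $q$ is onto, and $dq=\tau\,dv$.

**The joint law.** Fix pairs $e_1,\dots,e_{n-1}$ that form a spanning tree. For $e_i=jk$, describe row $i$ by $X^i_j-X^i_k$ and by $X^i_j-X^i_m$ for $m\ne j,k$. This change of coordinates has unit Jacobian.

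The equations $X^i_j-X^i_k=v_j-v_k$, one for each $i$, determine $v$. This map also has unit Jacobian, because the reduced incidence matrix of a tree has determinant $\pm1$. Integrating the remaining coordinates over the tie regions gives

$$\mathbb P(\text{prices}\in dv,\ \text{row }i\text{ is tied at }e_i\text{ for all }i<n)=\prod_iW_{e_i}(v)\,dv.$$

The integrand factorizes over rows. By uniqueness, these events are disjoint for different $(e_1,\dots,e_{n-1})$. Summing over them gives $(n-1)!\,\tau\,dv=(n-1)!\,dq$, which is the uniform probability measure on the simplex. This proves almost sure existence, (a) and (b). ∎

## C Proof of Theorem 1

For assignments $\alpha\ne\alpha'$, let $\Delta=\sum_i(X^i_{\alpha(i)}-X^i_{\alpha'(i)})$.

Three distinct permutation matrices are affinely independent, and their differences have zero row sums. By Assumption 1 and Section 2, almost surely no three assignments ever have equal totals, and every zero of $\Delta$ is a sign change. The switches between $\alpha$ and $\alpha'$ are thus the zeros of $\Delta$ at which both beat all other assignments. Their rate is given by the Rice formula.

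The roles are exchangeable. So $\ell r_\ell/n$ is the sum of these rates over unordered pairs $\{\alpha,\alpha'\}$ that differ in exactly $\ell$ roles, one of which is role $n$.

Let $\alpha(n)=j$ and $\alpha'(n)=k$, and condition on the first $n-1$ rows. The constraint $\Delta=0$ then fixes $X^n_j-X^n_k$. By Proposition 1(c), $\alpha$ and $\alpha'$ are the two optimal assignments exactly when row $n$ is tied at $jk$ and they orient $\mathcal T$ away from $j$ and $k$ respectively. In that case they differ exactly on the agents of the tree path $\mathcal T[j,k]$. Therefore

$$\frac{\ell r_\ell}{n}=\mathbb E\sum_{j<k}W_{jk}\,1\{\mathcal T[j,k]\text{ has }\ell\text{ vertices}\}\;\mathbb E\big[|\dot\Delta|\,\big|\,\text{rows }1,\dots,n-1;\ \text{row }n\text{ tied at }jk\big].\tag{1}$$

Suppose the path is $J=(j_1,\dots,j_\ell)$. Then $\pm\dot\Delta$ is the sum of $\dot X_{j_a}-\dot X_{j_{a+1}}$ over the $\ell$ tied rows around the cycle. By Proposition 1(b), its mean absolute value given $v$ and the tied pairs is $\nu_J$.

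Contracting the path and applying the matrix-tree theorem gives

$$\mathbb P(\mathcal T\text{ contains the path }J\mid v)=\frac{\det L_{J^c}}\tau\prod_{a<\ell}W_{j_aj_{a+1}}.$$

Substitute this into (1). Each path corresponds to two ordered tuples, which gives the factor $1/2$. ∎

## D Proof of Theorem 2

There are four helper lemmas. Lemma 1 shows that $W$ is nearly of rank one. Lemma 2 evaluates the determinants, Lemma 3 evaluates the sum over cycles, and Lemma 4 evaluates the crossing speeds.

**Normalization.** Replace each row by $\sqrt{2/\gamma}\,(X-\bar X\mathbf 1)+n^{-1/2}\xi\mathbf 1$, where $\bar X$ is the mean of its coordinates and $\xi$ is an independent standard normal. This changes no switch.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and let $D$ be the matrix of variances of the rescaled differences. The new covariance is $\Sigma=-\frac12\Pi D\Pi+\mathbf 1\mathbf 1^\top/n$, which is nonsingular. By Assumption 2, $D=2(\mathbf 1\mathbf 1^\top-I)+E$, where $E$ has entries $o(1/\log n)$. Hence $\Sigma=I-\frac12\Pi E\Pi$, and

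$$|\Sigma_{jk}-\delta_{jk}|\le\rho\quad\text{for some }\rho>0\text{ with }\rho b^2\to0 .$$

Call $q$ *good* if $n^{-22}\le q_j\le22\log n/n$ for all $j$. Since $\mathbb P(q_j>x)=(1-x)^{n-1}$, we have $\mathbb P(q\text{ is bad})\le2n^{-20}$ for large $n$. All estimates below are uniform over good $q$ and over the agents involved.

**Lemma 1.** *For good $q$, the prices differ from one another by $O(b)$, and there are $a_j\in[1/2,11]$ such that*

$$W_{jk}=(1+o(1))\,b\,q_jq_k\,\frac{\Gamma(a_j+a_k)}{\Gamma(a_j)\Gamma(a_k)}.\tag{2}$$

*Every agent has either $a_j=1+o(1)$ or $q_j=o(1/n)$.*

*Proof.* Choose the representative $z$ of $v$ with $\sum_j\bar\Phi(z_j)=1$, and put $a_j=z_j/b$. Shifting the variable of integration shows that, for $\delta\ge0$,

$$\bar\Phi(y+\delta)\le e^{-\delta y-\delta^2/2}\bar\Phi(y),\qquad\bar\Phi(y-\delta)\ge e^{\delta y-\delta^2/2}\bar\Phi(y).\tag{3}$$

*Step 1: $b-4\le z_k\le11b$ for all $k$.* Let $j$ minimize $z_j$. Then $\bar\Phi(z_j)\ge1/n$, so $z_j\le b$. Also $z_k\ge0$ for $k\ne j$. If $z_k\ge b$, then

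$$e^{-11b^2}\le q_k\le\mathbb P(X_k-X_j\ge z_k-b)\le e^{-(z_k-b)^2/8},$$

so $z_k\le11b$.

Now condition on any value $X_j\in[z_j^++2,z_j^++3]$. Each other coordinate has mean $O(\rho b)$ and variance at most $1+\rho$. By (3), the conditional probability that $X_k>z_k+2$ is at most $\bar\Phi(z_k+3/2)\le e^{-9/8}\bar\Phi(z_k)$. These bounds sum to less than $1/2$, so $j$ is the maximizer with conditional probability at least $1/2$. Hence $q_j\ge c\,\phi(z_j^++3)$. As $q_j\le22\log n/n$, we get $z_j\ge b-4$.

*Step 2: an integral representation.* Let $S$ consist of one or two agents, and let $\phi_S$ be the density of $X_S$. Define

$$H(x)=\mathbb P\big(X_m\le z_m+x/b\ \ \forall m\notin S\ \big|\ X_S=z_S+(x/b)\mathbf 1\big),$$

$$I_S=\frac1b\int\phi_S\big(z_S+(x/b)\mathbf 1\big)H(x)\,dx .$$

Then $I_{\{j\}}=q_j$ and $I_{\{j,k\}}=W_{jk}$. Since $\rho b^2\to0$,

$$\phi_S\big(z_S+(x/b)\mathbf 1\big)=(1+o(1))\prod_{j\in S}\phi(z_j)\cdot\exp\Big(-Ax-\frac{x^2}{2b^2}\mathbf 1^\top\Sigma_S^{-1}\mathbf 1\Big),\tag{4}$$

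where $A=\mathbf 1^\top\Sigma_S^{-1}z_S/b=\sum_{j\in S}a_j+o(1)$ lies in $[1/2,23]$. The error factor does not depend on $x$.

*Step 3: estimating $H$.* Under the conditioning, the other coordinates have means $O(\rho(b+|x|/b))$ and variances $1+O(\rho)$. Their correlations are at most $\rho'=3\rho$ in absolute value. Write $H(x)=\mathbb P(Y\le t)$, with $Y$ standardized.

We apply Slepian's inequality twice. For an upper bound, compare $Y$ with the vector whose correlations all equal $\rho'$. For a lower bound, compare $\sqrt{1-\rho'}\,Y+\sqrt{\rho'}\,\xi\mathbf 1$, whose correlations are nonnegative, with independent coordinates. Splitting on whether the common Gaussian component is below $-w$, we obtain for every $w>0$

$$\prod_m\Phi\big(\sqrt{1-\rho'}\,t_m-\sqrt{\rho'}\,w\big)-\bar\Phi(w)\ \le\ H(x)\ \le\ \prod_m\Phi\Big(\frac{t_m+\sqrt{\rho'}\,w}{\sqrt{1-\rho'}}\Big)+\bar\Phi(w).\tag{5}$$

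For bounded $x$, take $w=(\rho b^2)^{-1/4}\to\infty$. All arguments of $\Phi$ in (5) are then $z_m+(x+o(1))/b$. By Mills' ratio, the corresponding upper tails are $(1+o(1))e^{-a_mx}\bar\Phi(z_m)$. Each $\bar\Phi(z_m)$ is $o(1)$. Agents with $z_m>b+1$ contribute at most $n\bar\Phi(b+1)\le e^{-b}$ to $\sum_m\bar\Phi(z_m)=1$, and all others have $a_m=1+O(1/b)$. Therefore

$$H(x)\to\exp(-e^{-x})\quad\text{uniformly on compact sets.}$$

For $x=-y\le-1$, take $w=y/(4b\sqrt{\rho'})$. The arguments on the right of (5) are

$$z_m-\frac{3y}{4b}+O(\rho b+\rho y/b)\le z_m-\frac y{2b}.$$

Applying (3) with $\delta=\min(y,b^2)/(2b)$ gives

$$H(-y)\le\exp\Big(-\tfrac12e^{\min(y,b^2)/4}\Big)+\exp\Big(-\frac{y^2}{96\rho b^2}\Big).\tag{6}$$

*Step 4: integration.* For $x<-b^2$, the bound (6) is smaller than every power of $n$. Also $\int\phi_S(z_S+u\mathbf 1)\,du\le1$, while $\prod_{j\in S}\phi(z_j)\ge n^{-C}$. So this range is negligible.

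On $x\ge-b^2$, (4) and (6) give a uniform integrable bound for the integrand divided by $\prod_{j\in S}\phi(z_j)$. Since $\int e^{-Ax}\exp(-e^{-x})\,dx=\Gamma(A)$,

$$I_S=(1+o(1))\,b^{-1}\,\Gamma\Big(\sum_{j\in S}a_j\Big)\prod_{j\in S}\phi(z_j).$$

Comparing $|S|=2$ with $|S|=1$ gives (2). If $z_j\le b+1$, then $a_j=1+o(1)$. Otherwise $q_j\le C\phi(b+1)=o(1/n)$. ∎

**The associated walk.** Define loop weights $W_{jj}$ by the main term of (2). This does not change $L$. Put

$$W_j=\sum_kW_{jk},\qquad W_*=\sum_jW_j,\qquad P_{jk}=W_{jk}/W_j,\qquad\mu_j=W_j/W_* .$$

Then $P$ is a transition matrix with stationary law $\mu$.

The Gamma ratio in (2) is bounded above and below by constants, and equals $a_j$ when $a_k=1$. The agents with $q_k=o(1/n)$ have total mass $o(1)$. Hence $W_j=(1+o(1))\,b\,a_jq_j$ and $W_*=(1+o(1))\,b$. It follows that, for some $\epsilon\to0$,

$$|P_{jk}-q_k|+|\mu_k-q_k|\le\eta_k:=\epsilon\,(q_k+1/n),\qquad cq_k\le P_{jk},\,\mu_k\le Cq_k .\tag{7}$$

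**Lemma 2.** *For good $q$, uniformly over tuples $J$ of every length $\ell\ge2$,*

$$\frac{\det L_{J^c}}\tau\prod_aW_{j_aj_{a+1}}=(1+o(1))\,b\,\mu(J)\prod_aP_{j_aj_{a+1}} .$$

*Proof.* Let $R=P-\mathbf 1\mu^\top$, $N=I-R$ and $Z=N^{-1}$. By (7), $|R_{jk}|\le\eta_k$ and $\sum_k\eta_k=2\epsilon$. The Neumann series then gives $|(Z-I)_{jk}|\le2\eta_k$.

Let $Z_J$ be the principal submatrix on $J$. The matrix $Z_J-I$ has absolute row sums at most $4\epsilon$, and the trace of its $p$th power is at most $(4\epsilon)^p$ in absolute value. So, whatever the size of $J$,

$$\det Z_J=1+O(\epsilon),\qquad Z_J^{-1}\mathbf 1=(1+O(\epsilon))\mathbf 1\ \text{ entrywise}.\tag{8}$$

For $\theta\ne0$, let $N_\theta=I-P+\theta\mathbf 1\mu^\top$. Since $N\mathbf 1=\mathbf 1$ and $\mu^\top N=\mu^\top$, we have $\det N_\theta=\theta\det N$ and $N_\theta^{-1}=Z+(\theta^{-1}-1)\mathbf 1\mu^\top$. Jacobi's identity for complementary minors gives

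$$\det(N_\theta)_{J^c}=\theta\det N\,\det Z_J\,\big(1+(\theta^{-1}-1)\mu_J^\top Z_J^{-1}\mathbf 1\big).$$

Letting $\theta\to0$,

$$\det(I-P)_{J^c}=\det N\,\det Z_J\;\mu_J^\top Z_J^{-1}\mathbf 1 .$$

For $J=\{j\}$ this equals $\mu_j\det N$. Because $L=\operatorname{diag}(W_j)(I-P)$, we get $\tau=\det N\prod_jW_j/W_*$. The left side of the lemma therefore equals

$$W_*\,\det Z_J\,\big(\mu_J^\top Z_J^{-1}\mathbf 1\big)\prod_aP_{j_aj_{a+1}},$$

and (8) finishes the proof. ∎

By cyclic symmetry, $\sum_J\mu(J)\prod_aP_{j_aj_{a+1}}=\ell\beta_\ell$, where

$$\beta_\ell=\mathbb E\big[\,1\{Y_1,\dots,Y_\ell\text{ distinct}\}\,P_{Y_\ell Y_1}\,\big|\,q\,\big]$$

and $(Y_t)$ is the stationary chain with transition matrix $P$.

**Lemma 3.** *Uniformly for $2\le\ell\le K\sqrt n$,*
$$\mathbb E[\beta_\ell;\text{good}]=\frac2n\big(e^{-\ell^2/n}+o(1)\big).$$
*For all $\ell$, $\ \mathbb E[\beta_\ell;\text{good}]\le\frac Cne^{-c\ell^2/n}$.*

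*Proof.* Let $Q=\sum_kq_k^2\ge1/n$. For uniform $q$,

$$\mathbb E\prod_jq_j^{p_j}=\frac{(n-1)!\prod_jp_j!}{(n-1+\sum_jp_j)!}.$$

In particular $\mathbb EQ\le2/n$ and $\mathbb EQ^2\le n\sum_j\mathbb Eq_j^4\le24/n^2$.

Let $Y'_t$ be i.i.d. with law $q$, and let $\beta'_\ell=\mathbb E[1\{Y'_1,\dots,Y'_\ell\text{ distinct}\}\,q_{Y'_1}\mid q]$. The moment formula gives

$$\mathbb E\beta'_\ell=\frac{n!}{(n-\ell)!}\cdot\frac{2(n-1)!}{(n+\ell)!}=\frac2n\prod_{i=1}^\ell\frac{n-i+1}{n+i}=\frac2n\big(e^{-\ell^2/n}+o(1)\big).$$

Bad $q$ contribute at most $2n^{-20}$ to this expectation.

For good $q$, couple $Y_t$ and $Y_t'$ maximally at each step, given the joint past. By (7), conditionally on that past:

- each of them equals $k$ with probability at most $q_k+\eta_k$;
- each of them equals $k$ and differs from the other with probability at most $\eta_k$.

Also $\sum_k\eta_k(q_k+\eta_k)\le8\epsilon Q$. These bounds have three consequences.

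1. The mean of $|P_{Y_\ell Y_1}-q_{Y'_1}|$ is $O(\epsilon Q)$.
2. Given step 1, for $2\le s<t$, exactly one of the events $Y_s=Y_t$ and $Y'_s=Y'_t$ occurs with probability $O(\epsilon Q)$.
3. Given step 1, either sequence revisits its first value by time $\ell$ with probability $O(\ell\log n/n)$.

Since $q_{Y_1'}$ has mean $Q$,

$$|\beta_\ell-\beta'_\ell|\le CQ\big(\epsilon+\epsilon\ell^2Q+\ell\log n/n\big).$$

For $\ell\le K\sqrt n$, the expectation of the right side is $o(1/n)$. This proves the first claim.

For the second, use $P_{jk}\ge cq_k$. Each step can be generated by making, with probability $c$, a fresh independent draw from $q$. The number $B$ of fresh draws among steps $2,\dots,\ell$ is $\mathrm{Bin}(\ell-1,c)$.

By Maclaurin's inequality, independent draws are most likely to be distinct when $q$ is constant. So the fresh draws are distinct with probability at most $e^{-B(B-1)/2n}$. A Chernoff bound for $B$, together with $\ell\le n$, bounds the mean of this by $Ce^{-c\ell^2/n}$. Finally $P_{Y_\ell Y_1}\le Cq_{Y_1}$, and $q_{Y_1}$ has mean at most $CQ$. Thus $\beta_\ell\le CQe^{-c\ell^2/n}$. ∎

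**Lemma 4.** *For good $q$, uniformly over $J$, $\ \nu_J=(1+o(1))\,2\lambda\sqrt{\ell/\pi}$. In (M), $\nu_J$ is averaged over the velocities.*

*Proof.* In (P), $\dot X$ is independent of $X$ and its differences have the same law as those of $X$. So $\sum_aV_a$ is centered Gaussian with variance $2\ell(1+o(1))$, which gives the claim.

In (M), the prices and weights at time $0$ do not depend on the velocities. Let $\Lambda_{(a)}$ be the affinity function tied at $j_aj_{a+1}$, with indices taken cyclically. Then

$$\sum_aV_a=\lambda\sum_a\langle w^{j_a},G_a\rangle,\qquad G_a=\nabla\Lambda_{(a)}(s^{j_a})-\nabla\Lambda_{(a-1)}(s^{j_a}).$$

Averaging over the velocities gives $\nu_J=\lambda\sqrt{2/(\pi d)}\;\mathbb E\|G\|$, where $G=(G_1,\dots,G_\ell)$.

Without conditioning, $G_a\sim N(0,2I_d)$. We condition on the two relevant ties in two stages.

First fix the two affinity differences. These are independent Gaussian scalars. Standardized as $\xi_1,\xi_2$, they are fixed at values $x_1,x_2=O(b)$, by Lemma 1. By Gaussian regression, the conditional law of $G_a$ is the unconditional law of $G_a+\sum_{r=1}^2g_r(x_r-\xi_r)$, for deterministic vectors with $\|g_r\|\le\sqrt2$. Gaussian concentration then gives

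$$\mathbb P\big(\big|\|G_a\|-\sqrt{2d}\big|>Cb+y\big)\le Ce^{-cy^2}.$$

Next require that each tied pair beats all other agents. By (2), each of these two independent events has conditional probability at least $n^{-45}$. Dividing the tail bound by $n^{-90}$ and integrating yields $\mathbb E(\|G_a\|-\sqrt{2d})^2=O(b^2)$ under the full conditioning.

By the triangle inequality in $\mathbb R^\ell$,

$$\mathbb E\big|\|G\|-\sqrt{2\ell d}\big|\le\Big(\sum_a\mathbb E\big(\|G_a\|-\sqrt{2d}\big)^2\Big)^{1/2}=O(b\sqrt\ell).$$

Since $b/\sqrt d\to0$, the claim follows. ∎

**Proof of Theorem 2.** We first bound the contribution of bad $q$ to (1). Use $W_{jk}\le1$ and

$$|\dot\Delta|\le|\dot X^n_j-\dot X^n_k|+\sum_{i<n}\max_{m,m'}|\dot X^i_m-\dot X^i_{m'}| .$$

The sum has $L^2$ norm $O(\lambda n^2)$. By Cauchy–Schwarz, it contributes $O(\lambda n^{-8})$ for each pair $jk$.

The first term contributes at most

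$$\mathbb P(\text{bad})\cdot\sup_xp_{X_j-X_k}(x)\,\mathbb E\big[|\dot X_j-\dot X_k|\,\big|\,X_j-X_k=x\big].$$

By Gaussian regression the supremum is $O(\lambda)$, after averaging over velocities in (M). Summing over pairs, bad $q$ contribute $O(\lambda n^{-5})$ to $\ell r_\ell$.

For good $q$, Theorem 1 with Lemmas 2 and 4 gives, uniformly in $\ell$,

$$r_\ell=(1+o(1))\;\frac{nb}2\;\mathbb E[\beta_\ell;\text{good}]\cdot2\lambda\sqrt{\ell/\pi}+O(\lambda n^{-5}).$$

Lemma 3 now yields the stated estimate for $\ell\le K\sqrt n$. For all $\ell$ it yields

$$r_\ell\le C\lambda b\sqrt\ell\,e^{-c\ell^2/n}+C\lambda n^{-5}.$$

This bound justifies passing to integrals in $x=\ell/\sqrt n$. The two rates follow from

$$\int_0^\infty x^{1/2}e^{-x^2}dx=\tfrac12\Gamma(3/4),\qquad\int_0^\infty x^{3/2}e^{-x^2}dx=\tfrac12\Gamma(5/4).$$

The limiting density of $x$ is proportional to $x^{1/2}e^{-x^2}$, so $x^2$ has the Gamma law with shape $3/4$. ∎

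**Proof of Corollary 1.** Let $M,M'$ be independent matrices with i.i.d. standard normal entries. They span a uniformly random plane. The map $B\mapsto(\langle M,B\rangle,\langle M',B\rangle)$ is the orthogonal projection onto that plane followed by an invertible linear map, so the two images of the polytope have the same number of vertices.

The edges of the image polygon correspond one-to-one to the switches of $M\cos t+M'\sin t$ for $t\in[0,2\pi)$. This is setting (P) with $\gamma=2$, and it is stationary in $t$. The expected number of vertices is therefore $2\pi\sum_\ell r_\ell$, which Theorem 2 evaluates. ∎
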